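# All-$k$ Consistency of Label-Distributionally Robust Losses: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Zhu, Ying and Yang that label-distributionally robust (LDR) losses are top-$k$ calibrated for every $k$. When two scores are in the wrong order, we replace both by their mean and compute one derivative at the resulting tie. This gives: (1) one argument for the LDR-KL loss and the general family, which does not need a risk minimizer to exist; (2) top-$k$ consistency with an explicit square-root bound; (3) the exact range of the general theorem, whose published statement omits a non-degeneracy condition on the constraint set. We prove the theorem whenever that condition holds and show that it is false otherwise.

## 1. Introduction

Multi-class classifiers are trained with a surrogate loss and are often evaluated by their top-$k$ error for several values of $k$. One would therefore like a single loss that is consistent for all $k$. Zhu, Ying and Yang (2023), henceforth ZYY, introduced the LDR losses, which include the cross-entropy (CE) loss with a temperature and a margin, as well as smoothed top-$k$ SVM losses. Their main result is that these losses are All-$k$ calibrated (their Theorem 2). For the LDR-KL loss they also state rank preservation and All-$k$ consistency (their Theorem 1).

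Their proof studies a minimizer of the conditional risk. For the KL loss it manipulates the stationarity equations. For a general regularizer it rules out reversed scores by an exchange argument, split into two cases by the size of the margin, and then rules out ties by a separate stationarity argument. Calibration, however, is a strict inequality between two infima, and these need not be attained. Even the CE loss has no minimizer when a class has probability zero. This suggests a question: "*Can the cost of one misordered pair be bounded directly, at an arbitrary score vector?*"

It can, because the problem is one-dimensional. Move two scores in opposite directions, starting from their mean. Along this line the loss of every other label is an even function, and the losses of the two chosen labels are mirror images. The slope of the risk at the tie is therefore a single term, whose sign is easy to read off. Our contributions are as follows.

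- We prove that ranking label $i$ no higher than a less likely label $j$ costs at least $\kappa(q_i-q_j)^2$ in conditional risk, for a constant $\kappa>0$ (Lemma 3). Rank preservation, calibration and consistency all follow from this inequality (Theorem 1).
- We drop one of ZYY's two conditions on the derivative of the regularizer.
- We show that our conditions on the constraint set exclude only counterexamples to the published statement (Theorem 2). This part is not needed for Theorem 1.

## 2. Related Work

**Calibration of convex losses.** Bartlett, Jordan and McAuliffe (2006) showed that a convex binary margin loss is calibrated exactly when it has a negative derivative at zero. Our proof applies their idea on a line through a tie. Ávila Pires and Szepesvári (2016) reduce multi-class calibration functions to binary ones for several families of losses. Wang and Scott (2024) extend the sufficiency part of the binary criterion to permutation-equivariant losses. Both works concern top-1 error, and the latter criterion needs strict convexity and second derivatives, which an LDR loss may lack.

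**Top-$k$ consistency.** Proving order preservation by exchange and stationarity goes back to Zhang (2004). We use the definition of top-$k$ calibration due to Yang and Koyejo (2020). They also use the symmetry of gradients at tied scores, to pass from top-$k$ to top-$k'$ calibration for $k'\le k$. That argument compares minimizers for different distributions and assumes calibration at the outset. Our step from a pairwise inequality to a risk bound follows Calauzènes, Usunier and Gallinari (2013) and Mao, Mohri and Zhong (2024). The latter obtain such a bound for the CE loss without a margin.

## 3. The LDR Losses

**Notations.** There are $K\ge2$ classes, $\Delta_K$ is the probability simplex, and $S=\{p\in\mathbb R^K:p\ge0,\ \|p\|_1\le1\}$. We write $e_y$ for a coordinate vector and $\mathbf 1$ for the all-ones vector. The $k$-th largest entry of $u$ is $u_{[k]}$, with $u_{[K+1]}=-\infty$. A set or function is *symmetric* if it is invariant under permutations of the coordinates. All proofs are in the appendix.

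### 3.1. Definition and Basic Properties

Fix $\lambda\in(0,\infty)$ and a margin $c\ge0$. The LDR loss of scores $f\in\mathbb R^K$ on label $y$ is
$$
\psi(f,y)=\Phi\big(f-f_y\mathbf 1+c(\mathbf 1-e_y)\big),\qquad 
\Phi(u)=\max_{p\in\Omega}\ \big\{p^\top u-\lambda R(p)\big\}. \tag{1}
$$
We keep the following hypotheses of ZYY, adding only the usual conventions that make the maximum exist.

- The set $\Omega\subseteq S$ is nonempty, closed, convex and symmetric.
- The function $R:S\to\mathbb R$ is continuous, symmetric and strongly convex. Let $\sigma>0$ be its modulus for $\|\cdot\|_1$.
- $\partial R(0)<0$: the one-sided partial derivatives at $0$ are negative, possibly $-\infty$.

We do not need their further hypothesis that $[\partial R(p)]_i>0$ implies $p_i\ne0$. The maximizer in (1) is unique, and we call it $p(u)$.

Two conditions on $\Omega$ will appear.

- **(A1)** $\Omega$ contains a point with at most one nonzero entry.
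- **(A2)** If $0\in\Omega$, then $\Omega$ also contains a point with exactly one or two nonzero entries.

Both hold as soon as $se_1\in\Omega$ for some $s>0$. This covers the sets used by ZYY, namely $\Delta_K$ and $\Omega(m)=\{p\in S:p_l\le1/m\text{ for all }l\}$. The **LDR-KL loss** is the case $\Omega=\Delta_K$, $R(p)=\sum_lp_l\log(Kp_l)$.

The first lemma is the standard smoothing estimate (Nesterov, 2005).

**Lemma 1.** *For all $u,d\in\mathbb R^K$,*
$$0\le\Phi(u+d)-\Phi(u)-p(u)^\top d\le\frac{\|d\|_\infty^2}{2\lambda\sigma}.$$

The second says that the weights cannot vanish. For $\Omega=\Delta_K$ it is trivial, with $\mu=1$.

**Lemma 2.** *Under (A2), there is $\mu>0$ such that $\|p(u)\|_1\ge\mu$ whenever $u$ has at least two nonnegative entries.*

### 3.2. Consistency

For $q\in\Delta_K$, put $L(f,q)=\sum_yq_y\psi(f,y)$ and $L^*(q)=\inf_fL(f,q)$. We call $f$ *rank preserving* for $q$ if $q_i>q_j$ implies $f_i>f_j$. We call it *top-$k$ preserving*, written $P_k(f,q)$, if for every $l$,
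$$q_l>q_{[k+1]}\Rightarrow f_l>f_{[k+1]}\qquad\text{and}\qquad q_l<q_{[k]}\Rightarrow f_l<f_{[k]}.$$

For random data $(x,y)$ and a measurable predictor $F$, let $\mathcal L(F)=\mathbb E\,\psi(F(x),y)$. Let $\mathcal E_k(F)$ be the probability that $y$ is not among the $k$ highest-scoring labels, under any measurable rule for ties. The infima over $F$ are $\mathcal L^*$ and $\mathcal E_k^*$.

**Definition 1.** The loss is *All-$k$ calibrated* if $\inf_{f:\neg P_k(f,q)}L(f,q)>L^*(q)$ for all $k$ and $q$. It is *All-$k$ consistent* if $\mathcal L(F_n)\to\mathcal L^*$ implies $\mathcal E_k(F_n)\to\mathcal E_k^*$ for all $k$ and all data distributions.

The next lemma is the core of the proof.

**Lemma 3.** *Assume (A2), and put $\kappa=\lambda\sigma\mu^2/8$. Suppose that $q_i>q_j$ and $f_i\le f_j$. Let $g$ be $f$ with entries $i$ and $j$ both replaced by their mean. Then*
$$L(f,q)\ \ge\ L(g,q)\ \ge\ L^*(q)+\kappa(q_i-q_j)^2. \tag{2}$$

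**Theorem 1.** *Under (A1) and (A2):*

1. *The LDR loss is All-$k$ calibrated, and every minimizer of $L(\cdot,q)$ is rank preserving.*
2. *The loss is All-$k$ consistent. More precisely, for every $F$ and $k$,*
$$\mathcal E_k(F)-\mathcal E_k^*\le k\sqrt{\big(\mathcal L(F)-\mathcal L^*\big)/\kappa}.$$

**Remark.** For the LDR-KL loss, $\mu=1$. Also $\sigma=1$, since the Hessian of $R$ satisfies $\sum_ld_l^2/p_l\ge\|d\|_1^2$ by Cauchy–Schwarz. We thus recover Theorem 1 of ZYY, with $\kappa=\lambda/8$ for every margin and every $K$.

### 3.3. Necessity of the Conditions

Theorem 2 of ZYY is printed without (A1) and (A2). Its proof assumes that a minimizer exists, and that one can move from $p=0$ along a coordinate axis without leaving $\Omega$.

Some such assumption is needed. Take $K=3$, $c=0$, $\lambda=1$ and $\Omega=\{s\mathbf 1:0\le s\le1/3\}$, with their regularizer $R(p)=\|p-\mathbf 1/3\|_2^2$. The loss is always at least $-R(0)=-1/3$. At $f=(0,0,-2)$ we have $\psi(f,1)=\max_s(-3s^2-1/3)=-1/3$. So $f$ is optimal for $q=e_1$ although it ties labels 1 and 2.

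The following result shows that our argument covers every case in which the published statement is true.

**Theorem 2.** *For $K\ge3$, the LDR loss is All-$k$ calibrated if and only if (A1) and (A2) hold. For $K=2$, it is All-$k$ calibrated if and only if (A2) holds.*

## 4. Conclusions

All-$k$ consistency of the LDR losses comes down to the slope of the risk at a tie. Symmetry computes the slope, convexity shows that the wrong side of the tie is no better than the tie, and smoothness gives a definite gain on the right side. We have not revisited ZYY's separate results on noise robustness and adaptive temperatures.

## A. Proof for Lemma 1

For the lower bound, use $p(u)$ as a candidate in the maximum defining $\Phi(u+d)$. For the upper bound, take $p\in\Omega$ and put $r=\|p-p(u)\|_1$. Strong concavity at the maximizer and Hölder's inequality give
$$p^\top u-\lambda R(p)\le\Phi(u)-\tfrac12\lambda\sigma r^2,\qquad p^\top d\le p(u)^\top d+r\|d\|_\infty .$$
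Add these and maximize the right side over $r$. ∎

## B. Proof for Lemma 2

If $0\notin\Omega$, the claim follows from compactness. Otherwise (A2) gives a point $a=(a_1,a_2,0,\dots,0)\in\Omega$ with $a_1>0$. After scaling $a$ towards $0$, we have $R(a)\le R(\|a\|_1e_1)<R(0)$, by convexity, symmetry and $\partial R(0)<0$.

Let $p=p(u)$. Permute $a$ so that $a_1$ and $a_2$ multiply $u_{[1]}$ and $u_{[2]}$, which are nonnegative. This candidate gives
$$u_{[1]}\|p\|_1-\lambda R(p)\ \ge\ \Phi(u)\ \ge\ u_{[1]}a_1-\lambda R(a).$$
Hence $\|p\|_1\ge a_1$ or $R(p)\le R(a)$. The points of $\Omega$ satisfying one of these inequalities form a compact set that omits $0$ and does not depend on $u$. ∎

## C. Proof for Lemma 3

Put $v=e_i-e_j$, so that $f=g+t_0v$ with $t_0=(f_i-f_j)/2\le0$. Define
$$h_y(t)=\psi(g+tv,y),\qquad H(t)=\sum_yq_yh_y(t)=L(g+tv,q).$$
In $h_y$, the argument of $\Phi$ moves with velocity $v-v_y\mathbf 1$, whose entries are at most $2$ in absolute value. By Lemma 1, each $h_y$ is differentiable and
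$$0\le H(t)-H(0)-tH'(0)\le\frac{2t^2}{\lambda\sigma}. \tag{3}$$

Exchanging coordinates $i$ and $j$ fixes $g$ and negates $v$. Since $\Phi$ is symmetric, $h_y$ is even for $y\ne i,j$, and $h_j(t)=h_i(-t)$. Therefore
$$D:=-H'(0)=-(q_i-q_j)\,h_i'(0)=(q_i-q_j)\big(\|p\|_1+p_j-p_i\big),$$
where $p=p(u)$ and $u=g-g_i\mathbf 1+c(\mathbf 1-e_i)$.

Here $u_i=0$ and $u_j=c\ge0$. It follows that $p_j\ge p_i$, since otherwise exchanging these two weights would give a second maximizer. Lemma 2 now yields $D\ge\mu(q_i-q_j)>0$.

The left inequality of (3) at $t=t_0$ gives $L(f,q)\ge L(g,q)$. The right inequality at $t=\lambda\sigma D/4$ gives $L^*(q)\le L(g,q)-\lambda\sigma D^2/8$. ∎

## D. Proof for Theorem 1

By (A1) and symmetry, there is $s\ge0$ with $se_y\in\Omega$ for all $y$. This candidate gives $\psi(f,y)\ge-\lambda R(se_1)$, so $L^*(q)$ is finite and bounded in $q$.

**Part 1.** A rank-preserving $f$ satisfies every $P_k(f,q)$. Indeed, if $q_l>q_{[k+1]}$, then at least $K-k$ labels have smaller probability than $l$. They have smaller scores too, so $f_l>f_{[k+1]}$. Likewise, if $q_l<q_{[k]}$, then at least $k$ labels have larger scores, so $f_l<f_{[k]}$.

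If $q$ is uniform, every $f$ is rank preserving. Otherwise let $\gamma$ be the smallest positive difference between entries of $q$. By (2), every $f$ that is not rank preserving has $L(f,q)\ge L^*(q)+\kappa\gamma^2$. This proves both claims.

**Part 2.** Let $A$ be a set of $k$ most likely labels, and let $B$ be the $k$ labels selected by $f$. Match each $i\in A\setminus B$ with a distinct $j\in B\setminus A$. There are at most $k$ pairs, and each has $q_i\ge q_j$ and $f_i\le f_j$. By (2),
$$\sum_{i\in A}q_i-\sum_{j\in B}q_j\le k\sqrt{\big(L(f,q)-L^*(q)\big)/\kappa}.$$
The left side is the excess conditional top-$k$ error. Put $f=F(x)$ and $q=q(x)$, the law of $y$ given $x$. Take expectations and apply Jensen's inequality.

It remains to check the standard fact that $\mathcal L^*\le\mathbb E\,L^*(q(x))$. Fix a dense sequence in $\mathbb R^K$, and send $x$ to its first member $z$ with $L(z,q(x))<L^*(q(x))+\varepsilon$. Since $L$ is continuous, this predictor is well defined and measurable. Let $\varepsilon\to0$. ∎

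## E. Proof for Theorem 2

**Sufficiency.** For $K\ge3$ this is Theorem 1. For $K=2$, the vector $g$ in Lemma 3 is constant. So every $f$ that is not rank preserving has $L(f,q)\ge L(0,q)>L^*(q)$, even if $L^*(q)=-\infty$.

**Necessity of (A2).** Suppose that $0$ is the only point of $\Omega$ supported in $\{1,2\}$. Then $\psi\ge-\lambda R(0)$ everywhere. Take $q=e_1$ and $f^t=(0,0,-t,\dots,-t)$, which violates $P_1$ for $t\ge0$. The maximizer $p^t$ in $\psi(f^t,1)$ satisfies
$$-\lambda R(0)\le\psi(f^t,1)\le c\|p^t\|_1-\lambda R(p^t)-t\sum_{l\ge3}p^t_l .$$
As $t\to\infty$, the last sum must tend to $0$. Every limit point of $p^t$ is then supported in $\{1,2\}$, so $p^t\to0$. Hence $L(f^t,q)\to-\lambda R(0)=L^*(q)$, and top-1 calibration fails.

**Necessity of (A1) for $K\ge3$.** If (A1) fails, then $\delta=\min_{p\in\Omega}\sum_{l\ne1}p_l$ lies in $(0,1]$. With $C=c-\lambda\min_\Omega R$ and $t\ge0$, we have
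$$\psi(te_1,1)\le C-\delta t,\qquad \psi(te_1,2)\le C+t.$$
For $q=(1-\delta/3,\ \delta/3,\ 0,\dots,0)$, this gives $L(te_1,q)\le C-\delta t/3\to-\infty$. But $te_1$ ties labels 2 and 3, so it violates $P_2$. Both infima in Definition 1 equal $-\infty$, and top-2 calibration fails. ∎
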